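\documentclass{amsart}

\usepackage{amssymb}
\usepackage{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem (Bahadur)}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hF}{\widehat{\mathcal{F}}}
\newcommand{\fc}{\mathfrak{c}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fk}{\mathfrak{k}}
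\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Ga}{\Gamma}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\om}{\omega}
\renewcommand{\th}{\theta}
\newcommand{\Th}{\Theta}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\alg}{\operatorname{alg}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\id}{\operatorname{id}}

\begin{document}

\title[Sets of best unbiased estimators]{A characterization of the sets of best unbiased estimators in quantum models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a finite sample space, the uniformly minimum variance unbiased estimators (UMVUEs) form an algebra. We determine what replaces this algebra when the likelihood functions are the entries of a density matrix. For any set of observables, a formula gives everything that must be a UMVUE when they are, and a model is constructed that has no further UMVUEs. It follows that the UMVUEs form a Lie triple system, and that every symmetric space of noncompact type occurs. The functions that always turn a UMVUE into a UMVUE are exactly the Freiman homomorphisms of its spectrum. Finally, a UMVUE is best for all convex loss functions iff it commutes with all states of the model.
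\end{abstract}

\maketitle

Let $X$ be a nonempty finite set, and let $\MM$ be the algebra of complex matrices with rows and columns indexed by $X$, with the inner product $\langle A,B\rangle:=\tr A^*B$. The Hermitian matrices are called observables; they form a real Euclidean space $\cS$. We write $A\ge0$ if $A$ is positive semidefinite.

A (quantum) model on $\CC^X$ is a nonempty family $(\rho_\th)_{\th\in\Th}$ of states, that is, of matrices $\rho_\th\ge0$ with trace $1$. An estimator is a family $M=(M_r)_{r\in\R}$ of matrices $M_r\ge0$, only finitely many of them nonzero, with $\sum_rM_r=I$. It takes the value $r$ with probability $\tr\rho_\th M_r$, so that
\[
\E_\th\ph(M):=\sum_r\ph(r)\tr\rho_\th M_r\quad\text{for }\ph\colon\R\to\R.
\]
Its expectation function is $\th\mapsto\tr\rho_\th S$, where $S:=\sum_r rM_r$ is the mean matrix of $M$. An observable is identified with the estimator formed by its spectral projections. See \cite{holevo} for background.

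An estimator is a UMVUE if, at every $\th$, it has the least variance among all estimators with the same expectation function. Let $\cU$ denote the set of all UMVUEs. Let $V$ be the real linear span of the $\rho_\th$'s, and let $\cE_0:=V^\perp\subseteq\cS$ be the set of observables whose expectation function is zero.

We always assume that the $\rho_\th$'s have no common null vector other than $0$. This is the counterpart of discarding a null set, and it is achieved by compressing all matrices to the span of the ranges of the $\rho_\th$'s. Then some finite average $\om$ of the $\rho_\th$'s is positive definite.

Diagonal states and diagonal observables are the probability measures and the statistics on the sample space $X$. For such classical models, the structure of $\cU$ is given by \cite[Theorem~5]{bahadur}, whose finite case reads as follows.

\begin{theorem*}
The UMVUEs of a classical model form a subalgebra of $\R^X$ containing the constants.
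\end{theorem*}

Nothing more can be said in general, since every such subalgebra is the set of UMVUEs for the uniform distributions on its atoms.

Pinelis \cite{pinelis} traced the UMVUE property to an eigenvalue problem: the likelihood function of a sample $x$ is an eigenvector of a matrix of Lagrange multipliers, and the value $t_x$ of the UMVUE is the eigenvalue. A function of a UMVUE is then again a UMVUE, because eigenvalues can be relabeled at will. In a quantum model, likelihood functions are attached to pairs $(x,y)$, and the eigenvalues turn out to be the sums $t_x+t_y$, which cannot be relabeled at will. So, what does the optimality of some estimators imply about others, and which sets can be the set of all UMVUEs?

To state the answer, put
\[
L_TA:=TA+AT\quad\text{for }T,A\in\MM,
\]
and let $\alg(\cdot)$ denote the unital complex algebra generated by a set of matrices or operators. Take any set $\cF\subseteq\cS$.

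Let $\fp$ be the Lie triple system generated by $\cF$, that is, the smallest real subspace of $\cS$ that contains $\cF$ and is closed under $(A,B,C)\mapsto[[A,B],C]$. Let $\fk\subseteq\cS$ be the real span of the matrices $i[A,B]$ with $A,B\in\fp$, and let $\fc:=\fp\cap\fk$.

Let $P_1,P_2,\dots$ be the minimal central projections of $\cA:=\alg\cF$. Each block $\MM_{jk}:=P_j\MM P_k$ is invariant under $L_S$ for $S\in\cF$. Write $(j,k)\sim(l,m)$ if there is a nonzero complex-linear map $\Phi\colon\MM_{jk}\to\MM_{lm}$ such that $\Phi L_S=L_S\Phi$ for all $S\in\cF$. With real coefficients $z_j$, let
\begin{align*}
\cZ&:=\Big\{\sum\nolimits_jz_jP_j\colon z_j+z_k=z_l+z_m\text{ whenever }(j,k)\sim(l,m)\Big\},\\
\cZ_0&:=\Big\{\sum\nolimits_jz_jP_j\colon z_j=z_l\text{ and }z_k=z_m\text{ whenever }(j,k)\sim(l,m)\Big\}.
\end{align*}
Finally, define
\begin{equation}\label{eq:hull}
\hF:=\fp+\cZ+\big(\cS\cap\alg(\fc\cup\cZ_0)\big).
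\end{equation}

\begin{theorem}\label{th:main}
Let $\cF$ be any set of observables on $\CC^X$.
\begin{enumerate}
\item[(i)] If all members of $\cF$ are UMVUEs in a model, then so are all members of $\hF$.
\item[(ii)] There is a model on $\CC^X\oplus\CC^X\oplus\CC^X$, consisting of finitely many positive definite states, whose UMVUEs are exactly the observables $T\oplus T\oplus T$ with $T\in\hF$.
\end{enumerate}
\end{theorem}

We postpone the proof until the consequences have been drawn.

Replacing each $T\in\cF$ by the direct sum of a fixed number of copies of $T$ replaces each $\MM_{jk}$ by a direct sum of copies of itself. This does not change the relation $\sim$, and so it commutes with the operation $\cF\mapsto\hF$. Thus, by Theorem~\ref{th:main}, \emph{up to such a repetition, $\cF$ is the set of all UMVUEs of some model iff $\hF=\cF$.} We do not address the finer question of when one copy suffices.

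The classical structure theory is summarized in \cite[Theorem~3.2]{kmm}, and the finite case is made explicit in \cite{km,pinelis}. In the quantum setting, the earlier results known to us concern particular models or different notions of optimality. Optimal unbiased estimators based on several copies of a completely unknown state are treated in \cite{bow,dwc}, and a Rao--Blackwell theorem for the quadratic loss is given in \cite{tsang}. Nagaoka and Fujiwara \cite{nf} characterize the models in which every coordinate of the parameter can be estimated with Cram\'er--Rao efficiency, a stronger requirement than ours. Sufficiency with respect to positive maps was recently described in terms of Jordan algebras \cite{vlw,yamagata}. One might therefore expect $\cU$ to be a Jordan algebra, that is, to be closed under squaring. This is so if every expectation function has a UMVUE (Proposition~\ref{prop:suff}), but it fails already for a quantum version of Bernoulli trials (Example~\ref{ex:bern}).

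Our starting point is the following routine extension of \cite[Theorem~1]{pinelis}. Given an observable $T$, choose an orthonormal basis in which $T=\diag(t_x)$, and define the likelihood function $\ell_{xy}$ by letting $\ell_{xy}(\th)$ be the $(x,y)$ entry of $\rho_\th$ in that basis. For a real symmetric array $(\kappa_{xy})$, say that the likelihood functions \emph{split along} $\kappa_{xy}$ if the complex spans of the sets $\{\ell_{xy}\colon\kappa_{xy}=v\}$, for distinct values $v$, are linearly independent subspaces of $\CC^\Th$.

\begin{proposition}\label{prop:crit}
Every UMVUE is an observable. An observable $T$ is a UMVUE iff $L_TV\subseteq V$ iff the likelihood functions split along $t_x+t_y$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:crit}]
For an estimator $M$ with mean matrix $S$ one has the standard identity
\[
\sum_rr^2M_r-S^2=\sum_r(rI-S)M_r(rI-S)\ge0.
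\]
So the observable $S$ is at least as good as $M$, and only observables need to be considered as competitors. If $M$ is a UMVUE, then each term on the right is orthogonal to $\om$ and hence zero. Then $(rI-S)M_r=0$ for all $r$. Since $\sum_rM_r=I$, the $M_r$'s are the spectral projections of $S$.

Next, $\E_\th(T+H)^2-\E_\th T^2=\langle L_T\rho_\th,H\rangle+\E_\th H^2$. This is nonnegative for all $H\in\cE_0$ iff $L_T\rho_\th\in\cE_0^\perp=V$.

The operator $L_T$ multiplies the $(x,y)$ entry by $t_x+t_y$. So it remains to show that, for any real symmetric array $(\kappa_{xy})$,
\begin{equation}\label{eq:split}
[\kappa_{xy}\ell_{xy}(\th)]\in V\text{ for all }\th\iff\text{the $\ell_{xy}$'s split along }\kappa_{xy}.
\end{equation}
The left side means that $V+iV$ is invariant under entrywise multiplication by $(\kappa_{xy})$. Equivalently, its annihilator $\{h\in\MM\colon\sum h_{xy}\ell_{xy}=0\}$ is invariant. A subspace is invariant under a diagonalizable operator iff it is the sum of its intersections with the eigenspaces, and for the annihilator this is the right side of \eqref{eq:split}.
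\end{proof}

In particular, $\cU$ is a linear space containing $I$. Also, $\cU\cap\cE_0=\{0\}$, since a UMVUE $T$ of the zero function has $\tr\om T^2=0$. If the states are diagonal, then the condition $L_T\om\in V$ forces $T$ to be diagonal, and one is back in the setting of \cite{pinelis}.

A real function $u$ on a set $\Sigma\subset\R^q$ is called a Freiman homomorphism (of order $2$) if
\[
s+t=s'+t'\implies u(s)+u(t)=u(s')+u(t')\qquad(s,t,s',t'\in\Sigma).
\]
The set $\Sigma$ is called a Sidon set if $s+t=s'+t'$ implies $\{s,t\}=\{s',t'\}$; see \cite{tao-vu}.

\begin{corollary}\label{cor:freiman}
For a nonempty finite set $\Sigma\subset\R^q$ and a function $u\colon\Sigma\to\R$, the following are equivalent.
\begin{enumerate}
\item[(a)] Whenever commuting UMVUEs $T_1,\dots,T_q$ of a model have joint spectrum $\Sigma$, the observable $u(T_1,\dots,T_q)$ is a UMVUE as well.
\item[(b)] The function $u$ is a Freiman homomorphism.
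\end{enumerate}
In particular, \emph{(a)} holds for all $u$ iff $\Sigma$ is a Sidon set.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:freiman}]
Let $\cF=\{T_1,\dots,T_q\}$ consist of commuting observables with joint spectrum $\Sigma$. Then $\fc=\fk=\{0\}$, and the minimal central projections are the joint spectral projections $P_s$, $s\in\Sigma$. On $P_s\MM P_t$, the operator $L_{T_\nu}$ is the scalar $s_\nu+t_\nu$. Hence $(s,t)\sim(s',t')$ iff $s+t=s'+t'$. So $\cZ$ consists of the observables $u(T_1,\dots,T_q)$ with $u$ as in (b), and $\fp\subseteq\cZ$. Since $(s,t)\sim(t,s)$, one has $\cZ_0=\R I$. Thus $\hF=\cZ$, and the two parts of Theorem~\ref{th:main} give the two implications.

On a Sidon set, every function satisfies (b). If $s+t=s'+t'$ with $\{s,t\}\ne\{s',t'\}$, then the indicator of $\{s\}$ does not.
\end{proof}

For instance, all functions of a UMVUE with spectrum $\{0,1,3\}$ are UMVUEs, whereas for the spectrum $\{0,1,2\}$ this is guaranteed only for affine functions. Since a parabola is a Sidon set, if $T$ and $T^2$ are both UMVUEs, then so is every function of $T$.

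The next corollary identifies the possible spaces $\cU$ up to isomorphism. In geometric terms, they are the Lie triple systems of the spaces $\R^q\times G/K$, where $q\ge1$ and $G/K$ is a point or any Riemannian symmetric space of noncompact type, the exceptional ones included.

\begin{corollary}\label{cor:symm}
In every model, $\cU$ is closed under $(A,B,C)\mapsto[[A,B],C]$. A real Lie triple system is isomorphic to the space $\cU$ of some model iff it is isomorphic to $\fm\oplus\R^q$, where $q\ge1$, the product on $\R^q$ is zero, and $\fg=\fh\oplus\fm$ is a Cartan decomposition of a real semisimple (possibly zero) Lie algebra, with compact part $\fh$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:symm}]
We use two standard facts; see \cite[Chapters~I, IV and~VI]{knapp}. First, a real Lie algebra of matrices closed under $A\mapsto A^*$ is the direct sum of its center and its derived algebra, and the latter is semisimple with Cartan involution $A\mapsto-A^*$. Second, in any finite-dimensional representation of the complexification $\fg_\CC$, the compact form $\fh\oplus i\fm$ acts by skew-Hermitian matrices for a suitable inner product.

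Theorem~\ref{th:main}(i) with $\cF=\cU$ gives $\fp=\cU$. So $i\fk\oplus\cU$ is a real Lie algebra closed under adjoints, with Hermitian part $\cU$ and with $I$ in its center. Its center and derived algebra are closed under adjoints too. Taking their Hermitian parts gives the required decomposition of $\cU$.

Conversely, let $\fg=\fh\oplus\fm$ and $q$ be given. Passing to the ideal $[\fm,\fm]\oplus\fm$, assume that $\fh=[\fm,\fm]$. Let $\pi$ be a faithful irreducible representation of $\fg_\CC$, for instance the tensor product of the adjoint representations of its simple ideals. All matrices in $\pi(\fg_\CC)$ have trace zero. Those in $\pi(\fm)$ may be taken Hermitian, and they generate the full matrix algebra. Let
\[
\cF:=\{\pi(A)\otimes I+I\otimes D\colon A\in\fm,\ D\text{ a real diagonal $q\times q$ matrix}\}.
\]
Then $\fp=\cF\cong\fm\oplus\R^q$ and $\fk=\pi(i\fh)\otimes I$. If $\pi(A)\otimes I+I\otimes D=\pi(iB)\otimes I$ with $B\in\fh$, then the partial trace over the first factor gives $D=0$. Faithfulness gives $A=iB$, whence $A=0$. So $\fc=\{0\}$. The $P_j$'s are the matrices $I\otimes D$ with $D$ a diagonal projection of rank one, and they belong to $\cF$. Therefore $\hF=\cF$, and Theorem~\ref{th:main}(ii) applies.
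\end{proof}

Let us call a subspace $\cJ\subseteq\cS$ complete if $\cJ\cap\cE_0=\{0\}$. As in \cite{vlw}, call it sufficient if there is a linear map $R\colon\cS\to\cJ$ such that $RI=I$, $RS\ge0$ for $S\ge0$, and $RS-S\in\cE_0$ for all $S\in\cS$. The Lehmann--Scheff\'e theorem and its converse then take the following form. The last step of the proof is the usual argument for ranges of positive projections; cf.\ \cite{es}.

\begin{proposition}\label{prop:suff}
Every expectation function has a UMVUE iff there is a complete sufficient subspace. Such a subspace must equal $\cU$, and it is a Jordan algebra.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:suff}]
Every expectation function has a UMVUE iff $\cS=\cU\oplus\cE_0$. Assume this, and let $R$ be the projection onto $\cU$ along $\cE_0$. Only its positivity needs proof. Let $S\ge0$ and $T:=RS$, and let $t$ be the least eigenvalue of $T$, with spectral projection $P$. The map $A\mapsto PAP$ is the spectral projection of $L_T$ for the eigenvalue $2t$, and so it is a real polynomial in $L_T$. Hence $P\om P\in V$, and
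\[
t\tr P\om P=\langle P\om P,T\rangle=\langle P\om P,S\rangle\ge0.
\]
Thus $T\ge0$, and $\cU$ is complete and sufficient.

Now let $\cJ$ be complete and sufficient. By completeness, $R(T+H)=T$ for $T\in\cJ$ and $H\in\cE_0$. Kadison's inequality \cite{kadison} states that $R(S^2)\ge(RS)^2$ for any positive unital linear map $R$ and any Hermitian $S$. Hence
\[
\E_\th(T+H)^2=\E_\th R\big((T+H)^2\big)\ge\E_\th T^2,
\]
and $\cJ\subseteq\cU$. Since $\cJ+\cE_0=\cS$ and $\cU\cap\cE_0=\{0\}$, we get $\cJ=\cU$ and $\cS=\cU\oplus\cE_0$. Finally, for $T\in\cJ$ the matrix $R(T^2)-T^2$ is positive semidefinite and orthogonal to $\om$. So $T^2=R(T^2)\in\cJ$.
\end{proof}

Corollary~\ref{cor:freiman} shows the role of the second summand in \eqref{eq:hull}. The following examples concern the other two.

\begin{example}\label{ex:bern} (Coherent Bernoulli trials)
Let $X=\{0,\dots,n\}$ with $n\ge2$, $\Th=(0,1)$, and $\rho_\th=\psi_\th\psi_\th^*$, where
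\[
\psi_\th(x):=\sqrt{\tbinom nx\th^x(1-\th)^{n-x}}.
\]
This is the state of $n$ copies of the vector $(\sqrt{1-\th},\sqrt\th)$, written in the symmetric subspace. The number of successes $T:=\diag(0,\dots,n)$ has the binomial distribution. With $z:=\sqrt{\th/(1-\th)}$,
\[
\ell_{xy}(\th)=\sqrt{\tbinom nx\tbinom ny}\,(1-\th)^nz^{x+y}.
\]
So $V$ consists of the matrices $\big[\sqrt{\binom nx\binom ny}\,h_{x+y}\big]$ with real $h_0,\dots,h_{2n}$. We claim that $\cU$ is spanned by $I$, $T$ and the matrix $J$ whose nonzero entries are $J_{x,x-1}=J_{x-1,x}=\sqrt{x(n-x+1)}$.

Any $S\in\cU$ is real, because $\om$ and $L_\om S=L_S\om$ are real and $L_\om$ is injective. For real symmetric $S$, the entries of $L_S\rho_\th$ are $(f_x+f_y)\ell_{xy}(\th)$, where
\[
f_x:=\frac{(S\psi_\th)(x)}{\psi_\th(x)}=\sum_yS_{xy}\sqrt{\tbinom ny\big/\tbinom nx}\;z^{y-x}.
\]
Hence $S\in\cU$ iff, for each $z>0$, the sum $f_x+f_y$ depends only on $x+y$, that is, $f_x$ is affine in $x$. For $S=I,T,J$ one gets $1$, $x$ and $x/z+(n-x)z$, so these three are UMVUEs. Conversely, for $S\in\cU$ and $k\ge0$, the coefficient of $z^{-k}$ in $f_x$ is affine in $x$ and vanishes for $x<k$. So it is zero for $k\ge2$ and proportional to $x$ for $k=1$. These coefficients determine $S$, whence $\dim\cU\le3$, and the claim follows.

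Thus the functions that have a UMVUE are the linear combinations of $1$, $\th$ and $\sqrt{\th(1-\th)}$. The function $\th^2$ has none, although $T(T-I)/(n(n-1))$ is unbiased for it and is its UMVUE for ordinary Bernoulli trials \cite[Example~7]{pinelis}.
\end{example}

\begin{example}\label{ex:spin} (Three spin components)
With $T$ and $J$ as above, let $T_0:=T-\frac n2I$, $J':=i[T_0,J]$ and $\cF:=\{T_0,J,J'\}$. Then $i[J',T_0]=J$ and $i[J,J']=4T_0$, so that $\fp=\fk=\fc$ is the span of $\cF$. Since $T_0$ has simple spectrum and the subdiagonal entries of $J$ are nonzero, $\alg\fc=\MM$. So, in any model in which these three observables are UMVUEs, every observable is a UMVUE. By Example~\ref{ex:bern}, the first two force nothing beyond their linear span and the constants.
\end{example}

\bigskip

Let us turn to other loss functions. For a convex $\ph\colon\R\to\R$, call an estimator $M$ a $\ph$-UBUE (uniformly best unbiased estimator) if, at every $\th$, it minimizes $\E_\th\ph(M)$ among all estimators with the same expectation function. Call it a UUBUE (universally UBUE) if it is a $\ph$-UBUE for every convex $\ph$. Since risks are compared at each $\th$ separately, this also covers convex losses that depend on $\th$. In a classical model every UMVUE is a UUBUE; see \cite[Proposition~9]{pinelis}, where this is credited to Klebanov and to Schmetterer and Strasser.

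For differentiable $\ph$, let $g_{s,t}$ be the affine function that agrees with $\ph$ at $s$ and $t$ (the tangent, if $s=t$), and let $\ph[s,t]$ be its slope.

\begin{proposition}\label{prop:loss}
Let $\ph$ be convex and differentiable. An observable $T=\diag(t_x)$ is a $\ph$-UBUE iff both of the following hold.
\begin{enumerate}
\item[(a)] The likelihood functions split along $\ph[t_x,t_y]$.
\item[(b)] $K_{\th,r}:=\big[\big(\ph(r)-g_{t_x,t_y}(r)\big)\ell_{xy}(\th)\big]\ge0$ for all $\th\in\Th$ and $r\in\R$.
\end{enumerate}
\end{proposition}

For $\ph(t)=t^2$ one has $K_{\th,r}=(rI-T)\rho_\th(rI-T)$, which is why (b) does not appear in Proposition~\ref{prop:crit}.

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Put $Y_\th:=[\ph[t_x,t_y]\ell_{xy}(\th)]$ and $W_\th:=[g_{t_x,t_y}(0)\ell_{xy}(\th)]$. Then
\[
\ph(r)\rho_\th=W_\th+rY_\th+K_{\th,r}.
\]
The entries of $K_{\th,r}$ with $t_x=t_y=r$ vanish. Therefore, for any estimator $M$ with mean matrix $S$,
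\begin{equation}\label{eq:risk}
\E_\th\ph(M)-\E_\th\ph(T)=\langle Y_\th,S-T\rangle+\sum_r\langle K_{\th,r},M_r\rangle.
\end{equation}
By \eqref{eq:split}, condition (a) means that $Y_\th\perp\cE_0$ for all $\th$. So (a) and (b) are sufficient.

For necessity we use the Daleckii--Krein formula \cite[Theorem~V.3.3]{bhatia}: for $\ph$ of class $C^1$ and Hermitian $H\to0$,
\[
\ph(T+H)=\ph(T)+\big[\ph[t_x,t_y]H_{xy}\big]+o(\|H\|).
\]
It applies because a differentiable convex function is of class $C^1$. Let $T$ be a $\ph$-UBUE. Comparing $T$ with $T\pm\ep H$ for $H\in\cE_0$ gives $\langle Y_\th,H\rangle=0$, which is (a).

To obtain (b), take $r\in\R$, $B\ge0$ and a small $\ep>0$. Let $N:=(I-\ep B)^{1/2}$ and
\[
T_\ep:=N^{-1}(T-\ep rB)N^{-1}=T+\ep\big(\tfrac12L_TB-rB\big)+O(\ep^2).
\]
Let $F_s$ be the spectral projection of $T_\ep$ for $\{s\}$. Put $M_s:=NF_sN$ for $s\ne r$, and $M_r:=NF_rN+\ep B$. This is an estimator with mean matrix $T$, and
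\[
\E_\th\ph(M)=\ep\ph(r)\tr\rho_\th B+\tr\rho_\th N\ph(T_\ep)N
=\E_\th\ph(T)+\ep\langle K_{\th,r},B\rangle+o(\ep),
\]
where we used $N=I-\ep B/2+O(\ep^2)$ and
\[
g_{s,t}(r)=\tfrac12\big(\ph(s)+\ph(t)\big)+\ph[s,t]\big(r-\tfrac12(s+t)\big).
\]
So $\langle K_{\th,r},B\rangle\ge0$ for all $B\ge0$, which is (b).
\end{proof}

\begin{corollary}\label{cor:univ}
An estimator is a UUBUE iff it is a UMVUE that commutes with every $\rho_\th$. The UUBUEs commute with all UMVUEs and form a commutative algebra.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:univ}]
A UUBUE is a UMVUE, and hence an observable $T=\diag(t_x)$. Suppose that $t_x<t_y$. Apply (b) with $r:=(t_x+t_y)/2$ and $\ph(t):=\sqrt{(t-r)^2+\ep}$. As $\ep\downarrow0$, the entries $(x,x)$ and $(y,y)$ of $K_{\th,r}$ tend to $0$, while the entry $(x,y)$ tends to $-\frac12(t_y-t_x)\ell_{xy}(\th)$. So $\ell_{xy}=0$, and $T$ commutes with every $\rho_\th$.

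Conversely, let $T\in\cU$ commute with every $\rho_\th$. Then $TV\subseteq V$, and so $u(T)V\subseteq V$ for every real function $u$. For an arbitrary convex $\ph$, identity \eqref{eq:risk} remains valid if $g_{t,t}$ is any supporting line at $t$, say with slope $u(t)$. Here $Y_\th=u(T)\rho_\th\in V$. Also, $K_{\th,r}$ is the product of $\rho_\th$ and a nonnegative function of $T$, so that $K_{\th,r}\ge0$. Thus $T$ is a UUBUE.

If $T$ is a UUBUE and $S\in\cU$, then $T$ commutes with $\om$ and with $L_\om S\in V$. So $L_\om[T,S]=0$, whence $[T,S]=0$. If $S$ is a UUBUE too, then $TS$ is Hermitian, commutes with the states, and satisfies $TSV\subseteq V$. So $TS$ is a UUBUE.
\end{proof}

\begin{remark}
Thus Bahadur's algebra survives as the set of UUBUEs. Other UMVUEs can be far from optimal for a nonquadratic loss. In the model of all $2\times2$ states, $T=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ is a UMVUE, with mean absolute error $1$ at the state $\diag(1,0)$. For $0<\ep<1$, the estimator given by $M_{\pm1/\ep}=\frac12\left[\begin{smallmatrix}\ep^2&\pm\ep\\\pm\ep&1\end{smallmatrix}\right]$ and $M_0=\diag(1-\ep^2,0)$ has mean matrix $T$, and its mean absolute error at that state is $\ep$.

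Corollary~\ref{cor:univ} may be compared with \cite{ssa}. There, unbiasedness is not imposed, and the existence of an optimal measurement for the quadratic loss forces the states to commute with one another.
\end{remark}

It remains to prove the main theorem. The plan is to identify $\hF$ with the set of all $T$ for which $L_T$ is a noncommutative polynomial in the operators $L_S$, $S\in\cF$. The closest algebraic precedent is in \cite{zz,zzsb}: the commutant of the matrices $S\otimes I+I\otimes S$ detects any enlargement of the Lie algebra generated by the matrices $iS$, except in its center. Step~2 below borrows the idea of building an element of the commutant from a subalgebra. Here, however, $L_S$ corresponds to $S\otimes I+I\otimes\overline S$, and the answer is different, as Example~\ref{ex:spin} shows. The identities in \eqref{eq:triple} are classical; see \cite{jacobson}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
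For $A\in\MM$, let $\la_A$ and $\mu_A$ be the operators of left and right multiplication by $A$ on $\MM$, so that $L_A=\la_A+\mu_A$. Let $\cB:=\alg\{L_S\colon S\in\cF\}$, and let $\cB'$ be its commutant among the complex-linear operators on $\MM$. The operator $L_S$ is self-adjoint for $S\in\cS$. So $\cB$ and $\cB'$ are $*$-algebras, and $\cB''=\cB$ by the double commutant theorem. The first three steps show that
\begin{equation}\label{eq:key}
\hF=\{T\in\cS\colon L_T\in\cB\}.
\end{equation}

\emph{Step 1: the inclusion $\subseteq$.} One has
\begin{equation}\label{eq:triple}
[L_A,L_B]=\la_{[A,B]}-\mu_{[A,B]},\qquad[[L_A,L_B],L_C]=L_{[[A,B],C]}.
\end{equation}
Hence $L_A\in\cB$ for $A\in\fp$, and $\la_K-\mu_K\in\cB$ for $K\in\fk$. For $C\in\fc$ both statements apply, so that $\la_C,\mu_C\in\cB$.

The projections $\Pi_{jk}:=\la_{P_j}\mu_{P_k}$ onto the blocks belong to $\cB'$. Each $\Phi\in\cB'$ is the sum of the operators $\Pi_{lm}\Phi\Pi_{jk}\in\cB'$, which vanish unless $(j,k)\sim(l,m)$. Therefore $\sum w_{jk}\Pi_{jk}\in\cB''=\cB$, provided that $w_{jk}=w_{lm}$ whenever $(j,k)\sim(l,m)$. This gives $L_Z\in\cB$ for $Z\in\cZ$, and $\la_Z,\mu_Z\in\cB$ for $Z\in\cZ_0$. The matrices $C$ with $\la_C,\mu_C\in\cB$ form a unital algebra. So
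\begin{equation}\label{eq:onesided}
\la_C,\mu_C\in\cB\quad\text{for all }C\in\alg(\fc\cup\cZ_0),
\end{equation}
and the inclusion follows.

For the reverse inclusion, take $T\in\cS$ with $L_T\in\cB$. By Step~1, we may subtract from $T$ its orthogonal projection onto $\fp$, and so assume that $T\perp\fp$. Note that $T=\frac12L_TI\in\cA$. With orthogonal complements taken in $\cS$, put
\[
\fp_0:=\fp\cap\fc^\perp,\qquad\fk_0:=\fk\cap\fc^\perp.
\]

\emph{Step 2: every element of $\fp_0$ commutes with $\fc$ and with $T$.} For $S\in\cS$, the map $D_SA:=i[S,A]$ is a skew-symmetric operator on $\cS$. If $S\in\fp$, then $D_S\fp\subseteq\fk$ and $D_S\fk\subseteq\fp$. So $D_S$ preserves $\fc$, and hence $\fc^\perp$. Consequently, $D_S$ maps $\fp_0$ into $\fk_0$ and $\fk_0$ into $\fp_0$, and it preserves $(\fp_0+\fk_0)^\perp$. For $A\in\fp_0$ and $C\in\fc$, the matrix $D_AC=-D_CA$ thus lies in $\fc\cap\fk_0=\{0\}$. This proves the first assertion.

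Since $\fp_0\cap\fk_0=\fc\cap\fc^\perp=\{0\}$, there is a linear operator $\Ga$ on $\cS$ equal to $1$ on $\fp_0$, to $-1$ on $\fk_0$, and to $0$ on $(\fp_0+\fk_0)^\perp$. By the preceding paragraph,
\begin{equation}\label{eq:anti}
D_S\Ga+\Ga D_S=0\quad\text{for all }S\in\fp.
\end{equation}
Let $(E_\nu)$ be an orthonormal basis of $\cS$. To any linear operator $G$ on $\cS$ assign the operator
\[
\Phi_G:=\sum_\nu\la_{GE_\nu}\mu_{E_\nu}
\]
on $\MM$. This assignment is injective, because $(E_\nu)$ is a complex basis of $\MM$ and so the operators $\la_{E_\eta}\mu_{E_\nu}$ are linearly independent. For every $S\in\cS$,
\[
i[L_S,\Phi_\Ga]=\sum_\nu\la_{D_S\Ga E_\nu}\mu_{E_\nu}-\sum_\nu\la_{\Ga E_\nu}\mu_{D_SE_\nu}=\Phi_{D_S\Ga+\Ga D_S},
\]
where the second equality follows from $D_SE_\nu=-\sum_\eta\langle D_SE_\eta,E_\nu\rangle E_\eta$. By \eqref{eq:anti}, $\Phi_\Ga\in\cB'$. So $L_T$ commutes with $\Phi_\Ga$, and the same identity yields $D_T\Ga+\Ga D_T=0$.

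It follows that $D_T\fp_0\subseteq\fk_0$. For $A\in\fp_0$, let $K:=D_TA=-D_AT$. Then $K\in\fk$, so that $D_AK\in\fp$, and
\[
\langle K,K\rangle=-\langle D_AT,K\rangle=\langle T,D_AK\rangle=0.
\]
Thus $T$ commutes with $A$.

\emph{Step 3: $T\in\hF$.} The $*$-algebras $\cC:=\alg\fc$ and $\cD:=\alg\fp_0$ commute with each other. They generate $\cA$, since $\cF\subseteq\fp=\fc\oplus\fp_0\subseteq\cA$. For each $j$, the algebra $P_j\cA$ is simple, and it is generated by $P_j\cC$ and $P_j\cD$. The centers of these two algebras lie in the center of $P_j\cA$. So both are simple, $P_j\cA$ is their tensor product, and the commutant of $P_j\cD$ in $P_j\cA$ is $P_j\cC$. By Step~2, $P_jT\in P_j\cC$.

The homomorphism $C\mapsto P_jC$ maps $\cC$ onto a simple algebra. So one minimal central projection $Q_j$ of $\cC$ satisfies $P_jQ_j=P_j$, and the others are mapped to zero. We can therefore write
\[
P_jT=P_j(z_jI+C_j),\quad\text{where }z_j\in\R,\quad C_j=C_j^*\in Q_j\cC,\quad\tr C_j=0.
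\]
On $\MM_{jk}$, the operator $L_T$ then coincides with
\[
\Lambda_{jk}:=(z_j+z_k)\id+\la_{C_j}+\mu_{C_k},
\]
which belongs to $\cB$ by \eqref{eq:onesided}.

Suppose that $(j,k)\sim(l,m)$. Extend the corresponding map $\Phi$ by zero on the other blocks, so that $0\ne\Phi=\Pi_{lm}\Phi\Pi_{jk}\in\cB'$. By \eqref{eq:onesided},
\[
\la_{Q_j}\mu_{Q_k}\Phi=\Phi\la_{Q_j}\mu_{Q_k}=\Phi=\la_{Q_l}\mu_{Q_m}\Phi.
\]
Distinct minimal central projections have product zero, and so $Q_j=Q_l$ and $Q_k=Q_m$. Moreover,
\[
\Lambda_{lm}\Phi=L_T\Phi=\Phi L_T=\Phi\Lambda_{jk}=\Lambda_{jk}\Phi,
\]
so that $\Lambda_{jk}-\Lambda_{lm}$ vanishes on the range of $\Phi$. This range is nonzero and $\cB$-invariant. On it, $A\otimes B\mapsto\la_A\mu_B$ defines a unital representation of $Q_j\cC\otimes(Q_k\cC)^{\mathrm{op}}$. That algebra is simple, so the representation is injective. Hence
\[
(z_j+z_k-z_l-z_m)\,Q_j\otimes Q_k+(C_j-C_l)\otimes Q_k+Q_j\otimes(C_k-C_m)=0.
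\]
Taking the trace, and then each of the two partial traces, we obtain
\[
z_j+z_k=z_l+z_m,\qquad C_j=C_l,\qquad C_k=C_m.
\]

Thus $Z:=\sum_jz_jP_j\in\cZ$. Also, for each matrix $C$ occurring among the $C_j$'s, the projection $P^C:=\sum_{j\colon C_j=C}P_j$ belongs to $\cZ_0$. So $T=Z+\sum_CP^CC\in\hF$, and \eqref{eq:key} is proved.

\emph{Step 4: part \emph{(i)}.} If $\cF\subseteq\cU$, then $V+iV$ is $\cB$-invariant by Proposition~\ref{prop:crit}. For $T\in\hF$, by \eqref{eq:key} the operator $L_T$ preserves $(V+iV)\cap\cS=V$. So $T\in\cU$.

\emph{Step 5: part \emph{(ii)}.} There is an operator $\Psi\in\cB'$ such that $\Psi$ and $\Psi^*$ generate $\cB'$. Indeed, identify the $*$-algebra $\cB'$ with a direct sum of full matrix algebras. Let $G_1$ be real diagonal with all diagonal entries distinct, and let $G_2$ have all entries equal to $1$ in each summand. Then $G_1$ and $G_2$ generate all the matrix units, and $\Psi:=G_1+iG_2$ will do. Since $L_T$ is self-adjoint, \eqref{eq:key} shows that, for $T\in\cS$,
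\begin{equation}\label{eq:psi}
T\in\hF\iff L_T\Psi=\Psi L_T.
\end{equation}

Let $\widetilde V$ be the real linear space of all block matrices
\[
N(S,A):=\begin{bmatrix}S&A&\Psi A\\A^*&S&0\\(\Psi A)^*&0&S\end{bmatrix},\qquad S\in\cS,\ A\in\MM.
\]
It contains the identity matrix, and hence it has a basis of positive definite states. Take such a basis as the model.

Let $Y$ be a UMVUE in this model. Then $Y=\frac12L_YI\in\widetilde V$, say $Y=N(T,A)$. Put $B:=\Psi A$. The diagonal blocks of $L_YN(0,A)$ are
\[
2(AA^*+BB^*),\qquad2A^*A,\qquad2B^*B.
\]
They must be equal, because $L_YN(0,A)\in\widetilde V$. Comparing the traces of the first and the third gives $A=0$. So every UMVUE has the form $Y=T\oplus T\oplus T$ with $T\in\cS$.

For any $Y$ of this form, $L_Y$ acts as $L_T$ on each of the nine blocks. It therefore preserves $\widetilde V$ iff $L_T\Psi A=\Psi L_TA$ for all $A\in\MM$. By Proposition~\ref{prop:crit} and \eqref{eq:psi}, $Y$ is a UMVUE iff $T\in\hF$.
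\end{proof}

\end{document}
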